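# Convergence of the COPR algorithm for arbitrary propagation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Optimization-based Phase Retrieval (COPR) solves phase retrieval problems by a sequence of nuclear norm minimizations. Doelman, Nguyen and Verhaegen proved its local linear convergence for unitary propagation matrices and left the general case open. We prove local convergence to a solution for every matrix. We characterize when a single iteration is exact, which is the case for almost every matrix. At solutions that are isolated up to symmetry we determine the order of convergence, which can be sublinear. After a rescaling of the data, COPR converges to a fixed point from every starting point, also with noise. For $m\ge Cn$ complex Gaussian measurements of $n$ unknowns, it recovers every signal exactly, in logarithmically many iterations, from every start outside a thin set. A random start succeeds when $m\ge Cn^{3/2}\log^4 n$.

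## 1 Introduction

Many problems in optics ask for a complex field of which only intensities are recorded. Given a propagation matrix $U\in\mathbb C^{m\times n}$, $U\neq0$, and measurements $y\in\mathbb R^m_+$, the task is to

$$\text{find}\quad a\in\mathbb C^n\quad\text{such that}\quad y=|Ua|^2. \tag{1}$$

With noisy data, one minimizes the misfit $\|y-|Ua|^2\|_1$ instead.

Doelman, Nguyen and Verhaegen [1] introduced the COPR algorithm for this problem. Their main result [1, Theorem 5.2] states that, for square unitary $U$, COPR converges linearly to a solution when started close to one. In that case (1) decouples into scalar equations. Problems with several images or with basis functions are not covered, and we know of no later convergence theorem for COPR.

More is known for related methods. The prox-linear method for the $\ell_1$ misfit converges quadratically near a solution under a stability condition [2]. The proximal point method terminates finitely on sharp convex functions [3]. Penalized relaxations of bilinear matrix inequalities return feasible points from nearby starts under a regularity assumption [4].

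For Gaussian $U$, the convex program PhaseMax [5] with an independent anchor of correlation $\gamma$ succeeds asymptotically if and only if $m/n>4/\gamma^2$ [6]. An iterated version is studied in [7]. Random starts are known to work for alternating projections with about $n^{3/2}$ measurements [8], and for smooth gradient descent on real data with nearly linear sample size [9]. The $\ell_1$ misfit is more delicate: in the real Gaussian model its expectation has a sphere of nonoptimal critical points [10], near which the misfit itself can have spurious local minima [11].

In this paper we remove the assumption on $U$. The starting point is that the nuclear norm in COPR equals the $\ell_1$ misfit plus a term that is proximal near the solutions. Far from them this term can be negative, and a separate estimate shows that the iteration then roughly halves its argument.

Section 2 analyses one iteration. Section 3 states the local and global theorems for arbitrary matrices, and Section 4 treats Gaussian matrices. Section 5 contains concluding remarks. The longer proofs are in the appendices.

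## 2 The COPR algorithm

Let $a$ be the current estimate and $x$ the optimization variable, and put $w=Ua$, $z=Ux$. COPR minimizes the convex function

$$F(z;w)=\left\|\begin{pmatrix}\operatorname{diag}(r)&\operatorname{diag}(\bar z-\bar w)\\ \operatorname{diag}(z-w)&I\end{pmatrix}\right\|_*,\qquad r_i=y_i-2\operatorname{Re}(\bar w_iz_i)+|w_i|^2 .$$

Only the range $L$ of $U$ matters. We therefore define

$$T(w)=\arg\min_{z\in L}F(z;w),$$

and call any sequence in $L$ with $w_{k+1}\in T(w_k)$ a *COPR sequence*. Convergence of $w_k=Ua_k$ is convergence of $a_k$ modulo $\ker U$.

For $z\in L$ let

$$f(z)=\big\||z|^2-y\big\|_1,\qquad S=\{z\in L: f(z)=0\},\qquad d(z)=\operatorname{dist}(z,S).$$

The function $f+\|\cdot\|^2$ is convex. We write $\partial f$ for the subdifferential of $f$ on $L$, and $|\partial f|(z)=\operatorname{dist}(0,\partial f(z))$. Put $e_i=|z_i|^2-y_i$ and $s_i=|z_i-w_i|^2$, so that $r_i=s_i-e_i$. The imaginary unit is $j$, and $t^+=\max(t,0)$.

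**Lemma 1.** *We have $F(z;w)=\sum_iN_i$, where*

$$N_i=\sqrt{(1+r_i)^2+4e_i^+}=\max\Big\{1+r_i,\ \sqrt{(1-r_i)^2+4s_i}\Big\}\ \ge\ 1+|r_i|. \tag{2}$$

*(i) $F(z;w)=m+f(z)+\Theta(z;w)$, where*

$$\sum_i\frac{1-e_i^+}{1+e_i^+}\,s_i\le\Theta(z;w)\le\|z-w\|^2 \tag{3}$$

*and, on bounded sets,*

$$|\Theta(z;w)-\Theta(z';w)|\le C(\|z-w\|+\|z'-w\|)\,\|z-z'\|. \tag{4}$$

*(ii) A point $z\in L$ lies in $T(w)$ if and only if there are $\tau_i\in[0,1]$, equal to $1$ where $e_i>0$ and to $0$ where $e_i<0$, such that the vector $\lambda$ with entries*

$$\lambda_i=\frac{2\tau_iz_i-(1+r_i)w_i}{N_i} \tag{5}$$

*is orthogonal to $L$.*

*Proof.* As observed in [1], the matrix splits into Hermitian $2\times2$ blocks. Block $i$ has trace $1+r_i$ and determinant $-e_i$, and $r_i\ge0$ when $e_i\le0$. This gives (2).

Thus $N_i=1+|e_i|+\vartheta(s_i,e_i^+)$, where $\vartheta(s,t)=\sqrt{(1+s-t)^2+4t}-1-t$. As a function of $s$, $\vartheta$ is convex and $1$-Lipschitz, and it vanishes at $0$ with slope $(1-t)/(1+t)$. This proves (3). On $s,t\ge0$, $\vartheta$ is $s$ times a smooth function, which proves (4).

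By the first formula in (2), the subgradients of $z_i\mapsto N_i$ are the numbers $2\lambda_i$. This proves (ii). ∎

By (2), $F(\cdot;w)$ is coercive, so $T(w)$ is nonempty. Taking directional derivatives in (4) shows that the fixed points of $T$ are exactly the critical points of $f$. It also shows that, on bounded sets,

$$|\partial f|(z)\le C\|z-w\|\qquad\text{for } z\in T(w). \tag{6}$$

**Lemma 2.** *If $d(w)^2\le1/6$ and $z\in T(w)$, then*

$$f(z)+\tfrac12\|z-w\|^2\le f(v)+\|v-w\|^2\qquad\text{for all }v\in L. \tag{7}$$

*In particular, the left side is at most $\min\{f(w),d(w)^2\}$, and $T(w)=\{w\}$ for $w\in S$.*

*Proof.* Let $\Delta=d(w)^2$. Comparison with a nearest solution gives $F(z;w)\le m+\Delta$, so every $N_i\le1+\Delta$. By (2), $|r_i|\le\Delta$ and $4s_i\le(1+\Delta)^2-(1-\Delta)^2$. Hence $e_i\le2\Delta\le1/3$, and (3) applies. ∎

The next estimate holds at every point and does not require a solution to exist.

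**Lemma 3.** *Let $Y=\|y\|_1\le1$, $z\in T(w)$ and $\eta=z-w/2$. Then*

$$2\|\eta\|^2+\|r\|^2\le6Y(1+\|w\|_\infty)+27Y^2. \tag{8}$$

*Proof.* Put $\rho_i^2=2|\eta_i|^2+r_i^2$. We claim that

$$\operatorname{Re}(\bar\lambda_i\eta_i)\ge\frac{\rho_i^2}{4N_i}-\frac34y_i .$$

Drop the index and note that $\operatorname{Re}(\bar w\eta)=(y-r)/2$. If $\tau=1$, then

$$N\operatorname{Re}(\bar\lambda\eta)=2|\eta|^2+\tfrac12r(r-y)\ge\tfrac14(\rho^2-y^2).$$

If $\tau=0$, then $|z|^2\le y$, $0\le r\le N$ and $\lambda=-w$. Now $\operatorname{Re}(\bar\lambda\eta)$ equals both $(r-y)/2$ and $2|\eta|^2-2\operatorname{Re}(\bar z\eta)\ge|\eta|^2-y$. Averaging the two proves the claim. Intermediate values of $\tau$ occur only when $e=0$, and follow by linearity.

Since $\eta\in L$, summing gives $\sum_i\rho_i^2/N_i\le3Y$. By (2),

$$N_i\le1+|r_i|+2|\eta_i|+|w_i|\le1+\|w\|_\infty+\sqrt3\,\|\rho\|.$$

Hence $\|\rho\|^2\le3Y(1+\|w\|_\infty)+\frac12\|\rho\|^2+\frac{27}2Y^2$, which is (8). ∎

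## 3 Convergence analysis for arbitrary matrices

### 3.1 Local convergence

Let $\mathcal G$ be the group of diagonal unitary matrices that map $L$ to itself. It preserves $f$ and contains the global phase shifts. A solution $g$ is *isolated up to symmetry* if $S$ coincides with the orbit $\mathcal Gg$ near $g$. In that case

$$\phi(t)=\min\{f(z): z\in L,\ \operatorname{dist}(z,\mathcal Gg)=t\}$$

is semialgebraic and positive for small $t>0$. Hence $\phi(t)\asymp t^q$ as $t\downarrow0$ for a rational $q\ge1$, which we call the *order* of $g$.

**Theorem 3.1.** *Let $U$ be arbitrary, let $g\in S$, and let $W\subset L$ be a sufficiently small ball around $g$.*

*(i) Every COPR sequence starting in $W$ has finite length and converges to a solution $w_\infty\in S$.*

*(ii) The inclusion $T(w)\subset S$ holds for all $w$ near $g$ if and only if $f\ge\mu d$ near $g$ for some $\mu>0$. In that case one iteration returns the solution nearest to $w$.*

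*(iii) Suppose that $g$ is isolated up to symmetry, with order $q$. Let $E_k$ be the supremum of $\|w_k-w_\infty\|$ over all COPR sequences starting in $W$. Then one of the following holds:*

- *$q=1$, and $E_k=0$ for all $k\ge1$;*
- *$q=2$, and $\frac12\le\liminf E_k^{1/k}\le\limsup E_k^{1/k}<1$;*
- *$q>2$, and $E_k\asymp k^{-1/(q-2)}$.*

*Proof.* See Appendix A. ∎

For unitary $U$ we have $L=\mathbb C^m$, $S=\mathcal Gg$ and $f\ge d^2$. Thus $q\le2$, and [1, Theorem 5.2] is a special case.

For $g\in S$, define the real-linear map $J_gv=2\operatorname{Re}(\bar gv)$ on $L$, with products taken entrywise. Then

$$|g+v|^2-y=J_gv+|v|^2. \tag{9}$$

**Corollary 3.2.** *Let $a^*\ne0$ and $y=|Ua^*|^2$. One COPR iteration solves (1) from every start near $a^*$ in each of the following cases:*

*(a) the map $a\mapsto|Ua|^2$ is injective up to a global phase;*

*(b) $m$ and $n$ are arbitrary, and $U$ lies outside a null set depending on $a^*$.*

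*Proof.* Let $g=Ua^*$. The bound $f\ge\mu d$ holds near $g$ if $J_g$ maps onto $\mathbb R^m$, by the implicit function theorem. By (9), it also holds if $\ker J_g=\mathbb Rjg$.

For (a) we argue as in [12]. If $J_gUv=0$, then $a^*+v$ and $a^*-v$ have the same intensities. Hence $a^*v^H+v(a^*)^H=0$, and so $v\in\mathbb Rja^*$.

For (b), we show that $v\mapsto J_gUv$ has rank $\min(m,2n-1)$ for almost every $U$. Its minors are real polynomials in the entries of $U$, so one example suffices. Change basis so that $a^*=(1,\dots,1)$. The intensities of the $2n-1$ forms $x_1,\dots,x_n$ and $x_1+jx_l$, $2\le l\le n$, have independent differentials at $a^*$. ∎

Linear convergence does not extend to all matrices, even to those with orthonormal columns.

**Proposition 3.3.** *For every $n\ge3$ there is a problem with $m=2n-1$ and $U^HU=I$ whose solution is unique up to phase and has order $q=2^{n-1}$. There are COPR sequences starting arbitrarily close to it with $d(w_{k+1})/d(w_k)\to1$.*

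*Proof.* See Appendix B. ∎

### 3.2 Global convergence

Multiplying $y$ by a positive constant only rescales the unknown. The normalization in the next theorem can therefore always be arranged.

**Theorem 3.4.** *Let $U$ be arbitrary and $\|y\|_1\le1/30$. Problem (1) need not be solvable. Then every COPR sequence has finite length and converges to a critical point of $f$.*

*Proof.* By (8),

$$\|w_{k+1}\|\le\tfrac12\|w_k\|+(0.115+0.1\|w_k\|)^{1/2}.$$

So $R=\limsup\|w_k\|$ is finite and satisfies $R^2\le0.46+0.4R$, which gives $R<0.91$. Eventually all $e_i\le0.9$, and (3) yields

$$f(w_{k+1})+\tfrac1{19}\|w_{k+1}-w_k\|^2\le f(w_k).$$

For a continuous semialgebraic function, a bounded sequence with such a decrease and with the bound (6) has finite length and converges to a critical point [13, Theorem 2.9]. ∎

**Remark 3.5.** The normalization $y_i\le1$ used in [1] does not suffice. Take

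$$L=\{(x_1,\dots,x_1,\,2x_1+x_2,\,2x_1-x_2)\},\qquad y=(1,\dots,1,0,0).$$

Write $\lambda(z,w)$ for (5) with real arguments and $y_i=0$. The continuous function $\lambda(2-b,2+b)-\lambda(2+b,2-b)$ equals $2b/5+O(b^2)$ near $0$ and is negative at $b=2$. It therefore vanishes at some $b\in(0,2)$. At $x_1=1$, the multipliers of the first rows are free in $[-1,1]$. With enough such rows, Lemma 1(ii) shows that the points $x=(1,\pm b)$ form a cycle.

## 4 Exact recovery for Gaussian matrices

Let $n\ge2$, and let $U$ have independent $\mathcal{CN}(0,1/m)$ entries. Let $y=|Ua^*|^2$, scaled so that $0<\|y\|_1\le1$. For a start $a_0\neq0$, put

$$\gamma=\frac{|a_0^Ha^*|}{\|a_0\|\,\|a^*\|},\qquad \ell=\log(m/n).$$

We say that COPR *recovers $a^*$ within $k$ iterations* if every COPR sequence from $a_0$ equals $a^*$, up to a global phase, from iteration $k$ on. In this section $C$ denotes a sufficiently large absolute constant.

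**Theorem 4.1.** *Let $m\ge Cn$. With probability at least $1-C(n/m)^n$, the following holds simultaneously for all $a^*$ and $a_0$. If*

$$\gamma\ge C\sqrt{n/m}\;\ell^{5/2},$$

*then COPR recovers $a^*$ within $C\log(2/\gamma)+C\log^+(\|a_0\|/\|a^*\|)$ iterations.*

*Proof.* See Appendix C. ∎

Thus $O(n)$ measurements suffice for any fixed positive correlation. The start may have any length and may depend on $U$ in any way. A start that is independent of $U$ needs much less correlation.

**Theorem 4.2.** *Let $m\ge Cn$, and fix the directions $x_*=a^*/\|a^*\|$ and $a_0/\|a_0\|$. The two lengths may depend on $|Ux_*|$, subject to $\frac12\le\|a_0\|/\|a^*\|\le\frac32$. If*

$$\gamma\ge C\Big(\frac nm\,\ell^3+\frac{\log m}{\sqrt m}\Big),$$

*then, with probability at least $1-C/m$, COPR recovers $a^*$ within $C\log(2/\gamma)$ iterations.*

*Proof.* See Appendix D. ∎

For fixed $\gamma$ and large $n$, an oversampling ratio of order $\gamma^{-1}\log^3(2/\gamma)$ is therefore enough. PhaseMax requires $4\gamma^{-2}$ [6].

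**Corollary 4.3.** *Fix $x_*$, and let $n\ge3$ and $m\ge Cn^{3/2}\log^4n$. Let $a_0$ have an independent uniformly random direction and $\|a_0\|^2=\|y\|_1$. With probability at least $1-\log^{-2}n-C/m$, COPR recovers $a^*$ within $C\log n$ iterations.*

*Proof.* Since $\gamma^2$ has the $\mathrm{Beta}(1,n-1)$ law, $\gamma\ge1/(\sqrt n\log n)$ with probability at least $1-\log^{-2}n$. The condition on the lengths fails with probability at most $C/m$. Apply Theorem 4.2. ∎

## 5 Concluding remarks

COPR converges locally for every propagation matrix, and typically does so in one step. The limit in Theorem 3.4 is a critical point and need not solve (1). All results assume that the convex subproblems are solved exactly.

The sample size in Corollary 4.3 matches that of [8] up to logarithms, but exceeds the one known for smooth gradient descent [9]. We do not know whether randomly started COPR succeeds with a nearly linear number of measurements.

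## Appendix A. Proof of Theorem 3.1

Constants in Appendices A and B may depend on $U$ and $y$.

**Part (i).** We use the Łojasiewicz method of [14]. Near each zero of the continuous semialgebraic function $f$, an inequality

$$|\partial f|\ge cf^\theta \tag{10}$$

holds with some $\theta<1$ [15]. Since $S$ is compact and $f$ is coercive, (10) holds with a single $\theta\in(\frac12,1)$ on a small sublevel set of $f$ on which $d^2\le1/6$ and $f\le1$. By Lemma 2, this set is invariant under $T$.

Write $f_k=f(w_k)$ and $\delta_k=\|w_{k+1}-w_k\|$. By (6), (7) and (10),

$$f_k-f_{k+1}\ge\tfrac12\delta_k^2\ge cf_{k+1}^{2\theta}. \tag{11}$$

Let $\kappa=2\theta-1\in(0,1)$. While $f_{k+1}>0$, the difference $f_{k+1}^{-\kappa}-f_k^{-\kappa}$ is bounded below by a positive constant. This is immediate if $f_{k+1}\le f_k/2$, and otherwise follows from (11) and the mean value theorem. Hence $f_k\le Ck^{-1/\kappa}$.

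Applying the Cauchy–Schwarz inequality on dyadic blocks gives, for $k\ge1$,

$$\sum_{l\ge k}\delta_l\le\sum_{i\ge0}\big(2^{i+1}k\,f_{2^ik}\big)^{1/2}\le Ck^{(1-1/\kappa)/2}. \tag{12}$$

This proves (i). Since also $f_k\le f_0$ and $\delta_0^2\le2f_0$, the total length tends to zero uniformly as $f_0\to0$. So the sequences stay in any prescribed neighborhood of $g$ when $W$ is small.

**Part (ii).** Suppose $f\ge\mu d$ near $g$. Let $z\in T(w)$, and let $g'$ be a solution nearest to $z$. By Lemma 2, both points are within $C\|w-g\|$ of $w$. Optimality of $z$ and (4) give

$$\mu d(z)\le f(z)\le\Theta(g';w)-\Theta(z;w)\le C\|w-g\|\,d(z).$$

Thus $d(z)=0$ when $w$ is close to $g$.

Conversely, suppose $T(w)\subset S$ whenever $\|w-g\|<3\rho$. On $S$ we have $F(\cdot;w)=m+\|\cdot-w\|^2$, so $T(w)$ is the set of solutions nearest to $w$. This set is convex and lies on the sphere $\|z\|^2=\|y\|_1$. It is therefore a single point.

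Take $v\notin S$ with $\|v-g\|<\rho/2$. Let $g'$ be its nearest solution, and put $u=(v-g')/d(v)$. Let $t_0>0$ be the supremum of those $t$ for which $g'$ is the unique solution nearest to $g'+tu$. By [16, Theorem 4.8(6)], if $t_0$ is finite, then $g'+t_0u$ is not interior to the set of points with a unique nearest solution. Hence $t_0>\rho$.

For $w=g'+\rho u$ we thus have $T(w)=\{g'\}$. Comparing $g'$ with $v$ gives $\rho^2\le f(v)+(\rho-d(v))^2$, so $f(v)\ge\rho\,d(v)$.

**Part (iii).** The orbit $\mathcal Gg$ is a compact smooth manifold. If $J_g$ is injective on its normal space at $g$, then (9) gives $q=1$, and part (ii) applies. Otherwise there is a unit normal vector $v\in\ker J_g$, and for small $t>0$,

$$d(g+tv)=t,\qquad f(g+tv)=t^2. \tag{13}$$

Then $q\ge2$, which we assume from now on.

*Upper bounds.* We show that (10) holds near $g$ with $\theta=1-1/q$. This implication is known [17, 18], and we include the short argument. We claim that $f(z)\le2\|z-g\|\,|\partial f|(z)$ near $g$.

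If not, curve selection gives a semialgebraic arc $z(t)$ of counterexamples with $\|z(t)-g\|=t$. Puiseux expansions give $\|z'(t)\|\to1$ and $t(f\circ z)'/(f\circ z)\to b$, where $b\ge1$ because $f$ is locally Lipschitz. For small $t$ we have $(f\circ z)'(t)=\operatorname{Re}\langle\zeta,z'(t)\rangle$ for every $\zeta\in\partial f(z(t))$. This is a contradiction.

By symmetry, $g$ may be replaced in the claim by the nearest point of its orbit. Hence $|\partial f|\ge f/(2d)\ge cf^{1-1/q}$ off $S$. For $q=2$, (11) gives geometric decay of $f_k$ and $\delta_k$. For $q>2$, (12) gives $E_k\le Ck^{-1/(q-2)}$.

*Lower bound for $q>2$.* By symmetry there is a start with $\|w_0-g\|=d(w_0)=t$ and $f(w_0)=\phi(t)$. By (11), $\|w_k-w_0\|\le\sqrt{2k\phi(t)}$. This is at most $t/2$ for $t=ck^{-1/(q-2)}$ with $c$ small. Then $E_k\ge d(w_k)\ge t/2$.

*Geometric lower bound for $q\ge2$.* Suppose that $w\notin S$ is near $g$ and that $f(w)\le9d(w)^2$. Let $z\in T(w)$, let $g'$ be a solution nearest to $z$, and put $h=w-g'$. Lemma 2 gives $d(w)\le\|h\|\le4d(w)$, and (9) gives $\|J_{g'}h\|\le10\|h\|^2$.

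The maps $J_{g'}$ have the same singular values along the orbit. So the projection $h'$ of $h$ onto $\ker J_{g'}$ satisfies $\|h-h'\|\le C\|h\|^2$. Since $\operatorname{Re}(\bar g'_ih'_i)=0$ for all $i$, the relation $\operatorname{Re}\langle\lambda,h'\rangle=0$ reads

$$\sum_i\frac{1+r_i}{N_i}\operatorname{Re}(\bar h_ih_i')=\sum_i\frac{2\tau_i}{N_i}\operatorname{Re}\big(\overline{(z_i-g_i')}\,h_i'\big).$$

As $d(w)\to0$, the left side is $(1+o(1))\|h\|^2$. The right side is at most $2d(z)\|h\|$. Therefore

$$d(z)\ge(\tfrac12-o(1))\,d(w)\ge\tfrac13d(w),\qquad f(z)\le d(w)^2\le9d(z)^2. \tag{14}$$

The hypothesis thus persists along any sequence started at a point (13). Hence $\liminf E_k^{1/k}\ge1/2$. ∎

## Appendix B. Proof of Proposition 3.3

Use coordinates $x_0,\dots,x_{n-1}$, and put $x_n:=x_0$. Let $L$ be the range of the linear forms

$$x_l\quad(0\le l<n),\qquad \tfrac12\big(x_0+x_l+j(x_{l+1}-x_0)\big)\quad(1\le l<n).$$

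Let all $y_i=1$, and let the columns of $U$ be an orthonormal basis of $L$. A solution has $|x_l|=1$ for all $l$. The last equation forces $x_{n-1}=x_0$, and descending induction gives $x_l=x_0$ for all $l$.

For $x_0=1$ and $x_l=e^{j\theta_l}$, with small angles and $\theta_n=0$, the residuals of the second group are

$$R_l=-\sin^2(\theta_l/2)-(1+o(1))\,\theta_{l+1}.$$

At a general nearby point, normalizing the moduli changes the point and its residuals by $O(f)$. Hence $\theta_l^2\le C(f+|\theta_{l+1}|)$, and so $d\le Cf^{1/2^{n-1}}$.

Let $\Gamma$ be the set on which all residuals except the last vanish. On $\Gamma$ we have $|\theta_{l+1}|\asymp\theta_l^2$ for $1\le l\le n-2$, so $f\asymp d^{2^{n-1}}$. Thus $q=2^{n-1}\ge4$.

The equations defining $\Gamma$ have independent differentials at the solution, so $\operatorname{dist}(w,\Gamma)\le Cf(w)$ nearby. Take a sequence satisfying (14), and apply (7) with $v\in\Gamma$ nearest to $w_k$. This gives

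$$f(w_{k+1})\le Cd(w_k)^4\le C'd(w_{k+1})^4.$$

By (11), the following step has length $O(d(w_{k+1})^2)$. The ratio of successive distances therefore tends to $1$. ∎

## Appendix C. Proof of Theorem 4.1

From now on all constants are absolute. Put

$$\nu=n\ell/m,\qquad \varepsilon=\ell\sqrt\nu .$$

Both are as small as we wish when $m/n$ is large. Write the rows of $U$ as $m^{-1/2}u_i^H$. Let $P$ be the law $\mathcal{CN}(0,I)$ of the $u_i$, and let $P_m$ be their empirical law.

### C.1 Uniform estimates

Call a set $\{u:u^HQu>t\}$ *basic* if $Q$ is Hermitian of rank at most two and $t\in\mathbb R$. With probability at least $1-Ce^{-n\ell}$, the following hold.

- **(E1)** $|P_m\mathcal A-P\mathcal A|\le C(\sqrt{\nu P\mathcal A}+\nu)$ for every Boolean combination $\mathcal A$ of three basic sets.
- **(E2)** $m^{-1}\sum_{i\in I}|u_i^Hv|^2\le C\nu\ell$ for all unit vectors $v$ and all index sets with $|I|\le\lceil m\nu\rceil$.
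- **(E3)** $\|U^HU-I\|\le C\sqrt\nu$ and $\max_i\|u_i\|^2\le Cm\nu$.

The sets in (E1) are defined by boundedly many polynomial inequalities of bounded degree in $O(n)$ real parameters. Their VC dimension is therefore $O(n)$ [19], and (E1) is the relative Vapnik–Chervonenkis inequality [20, Theorem 5.1]. The other two statements follow from the standard singular value bounds for Gaussian matrices [21, Chapter 4]. For (E2), take a union bound over the at most $e^{Cm\nu\ell}$ index sets. We work on this event.

**Lemma 4.** *Let $\mathcal A$ be a Boolean combination of two basic sets, and let $\varphi(u)=1_{\mathcal A}(u)\operatorname{Re}(v^Huu^Hx)$. Suppose $|\varphi|\le\Lambda(|u^Hv_1|^2+|u^Hv_2|^2)$ for some unit vectors $v_1,v_2$. Then*

$$|P_m\varphi-P\varphi|\le C\Lambda\varepsilon\big(\sqrt{P\mathcal A}+\sqrt\nu\big).$$

*The same bound holds for $|\varphi|$ in place of $\varphi$.*

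*Proof.* Take $\Lambda=1$ and treat the positive and negative parts separately. Integrating (E1) over the sets $\{\pm\varphi>t\}$, $0<t<2\ell$, proves the bound for these parts truncated at height $2\ell$.

Since $P(|\varphi|>t)\le2e^{-t/2}$, truncation changes the expectation by $O(\nu)$. By (E1) it affects $O(m\nu)$ sample points. By (E2), these contribute $O(\nu\ell)=O(\varepsilon\sqrt\nu)$. ∎

### C.2 The averaged optimality condition

Let $\varrho=\|a^*\|$, $x_*=a^*/\varrho$ and $x_k=a_k/\varrho$. By (E3), $\varrho\le2$ and $Y\le2\varrho^2$. Decompose $x=x_\parallel+x_\perp$ along $\mathbb Cx_*$, and put

$$\alpha=\|x_\parallel\|,\quad\beta=\|x_\perp\|,\quad\sigma(x)=\alpha/\beta,\quad\operatorname{cor}(x)=\alpha/\|x\|.$$

Call $x$ *exact* if it equals $x_*$ up to phase. By Lemma 2, a sequence is constant once it is exact.

For $x$ not exact, let $\mathcal A_x=\{u:|u^Hx|\ge|u^Hx_*|\}$. With $\tau_i$ as in Lemma 1, define

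$$\widehat H(x)=\frac2m\sum_i\tau_iu_iu_i^Hx,\qquad H(x)=2\,\mathbb E\big[1_{\mathcal A_x}uu^H\big]x .$$

The weights $\tau_i$ differ from $1_{\mathcal A_x}(u_i)$ only on the $P$-null set $\{|u^Hx|=|u^Hx_*|\}$. By Lemma 4 for $|\varphi|$, that lemma remains valid with these weights. In particular, $\|\widehat H(x)-H(x)\|\le C\varepsilon\|x\|$.

Consider $Q=xx^H-x_*x_*^H$ on a complex two-dimensional subspace containing $x$ and $x_*$. Write its eigenvalues as $pD$ and $-(1-p)D$, with $D>0$ and $p\in[0,1]$, and let $v_+,v_-$ be corresponding unit eigenvectors. The trace and determinant give

$$(2p-1)D=\|x\|^2-1,\qquad p(1-p)D^2=\beta^2,\qquad D\le\|x\|^2+1. \tag{15}$$

**Lemma 5.** *We have $P\mathcal A_x=p$, $|v_+^Hx|^2=p+p^2D$, and*

$$H(x)=Ax_\parallel+Bx_\perp,\qquad A=2p^2(3-2p),\qquad B=A+\frac{4p(1-p)}D .$$

*If $\|x\|\ge3/2$, then $A\ge40/27$. If $p\le3/4$, then $A\le0.9B$.*

*Proof.* The variables $X_\pm=|u^Hv_\pm|^2$ are independent standard exponentials. The ratio $X_+/(X_++X_-)$ is uniform and independent of the sum, and $\mathcal A_x$ is the event that this ratio is at least $1-p$. Hence $P\mathcal A_x=p$.

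By phase symmetry, $\mathbb E[1_{\mathcal A_x}uu^H]$ has eigenvectors $v_+$ and $v_-$. Integration gives the eigenvalues $2p-p^2$ and $p^2$. Moreover,

$$v_+v_+^Hx=\big(Q/D+(1-p)I\big)x=px+x_\perp/D .$$

Together with (15), this gives both formulas.

If $\|x\|\ge3/2$, then (15) gives $p\ge2/3$, and $A$ increases with $p$. Also $(1-p)D\le1$ by (15), so $B-A\ge4p(1-p)^2$. This is at least $A/9$ when $p\le3/4$. ∎

Now let $a=x_k$, $x=x_{k+1}$ and $R=\max(1,\|a\|)$. Suppose that $R\le\nu^{-1/2}$ and that $x$ is not exact. By (8) and (E3),

$$\|\eta\|+\|r\|\le C\varrho,\quad \|x\|\le CR,\quad \|w\|_\infty\le C\sqrt\nu R,\quad |r_i|+N_i-1\le C\nu R^2. \tag{16}$$

We also have $|2\tau_iz_i-w_i|\le2|\eta_i|+2\sqrt{y_i}$ and

$$\lambda_i-(2\tau_iz_i-w_i)=(N_i^{-1}-1)(2\tau_iz_i-w_i)-r_iw_i/N_i .$$

The vector on the right has norm at most $C\varrho\sqrt\nu R$. Since $U^H\lambda=0$ and $U^H(2\tau z-w)=\varrho(\widehat H(x)-U^HUa)$, we obtain

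$$\|a-H(x)\|\le C\varepsilon R. \tag{17}$$

### C.3 Growth of the correlation

The error in (17) is too large when $a$ is small. The next lemma uses relative errors instead.

**Lemma 6.** *There is an absolute constant $K$ with the following property. Let $0<\|a\|\le3/2$, and suppose that the next iterate $x$ is not exact. Then $\|x\|\le3/2$ and $p\le3/4$. If moreover $\sigma(a)\ge K\varepsilon$, then*

$$\sigma(a)\le20\qquad\text{and}\qquad\sigma(x)\ge1.1\,\sigma(a).$$

*Proof.* By (17), $A\|x\|\le3/2+C\varepsilon$. By Lemma 5 this excludes $\|x\|>3/2$. It also excludes $p>3/4$, since then $\|x\|>1$ and $A>27/16$.

In the rest of the proof $C$ does not depend on $K$, and we may assume $K\varepsilon\le1$. The condition $U^H\lambda=0$ says that

$$\tilde a:=\frac1m\sum_i\frac{1+r_i}{N_i}u_iu_i^Ha=\frac2m\sum_i\frac{\tau_i}{N_i}u_iu_i^Hx. \tag{18}$$

By (16) and (E3), $\|\tilde a-a\|\le C\varepsilon\|a\|$. For large $K$ it follows that $\operatorname{cor}(\tilde a)\ge K\varepsilon/4$.

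We first bound $p$ from below. Rows with $\tau_i>0$ satisfy $|u_i^Hx|\ge|u_i^Hx_*|$. So (18) gives $\operatorname{Re}\,\tilde a^H(x-e^{j\theta}x_*)\ge0$ for every $\theta$, and hence

$$(1-\alpha)\|\tilde a_\parallel\|\le\beta\|\tilde a_\perp\|.$$

If $p\le1/4$, then (15) gives $\beta\le\sqrt pD$ and $1-\alpha\ge(1-\|x\|^2)/2\ge D/4$. Thus $\operatorname{cor}(\tilde a)\le4\sqrt p$. In all cases,

$$\sqrt p\ge K\varepsilon/16\ge\sqrt\nu. \tag{19}$$

On $\mathcal A_x$ we have $|u^Hv_-|^2\le4p|u^Hv_+|^2$. By Lemma 5, it follows that on this set

$$|u^Hx_*|\le|u^Hx|\le C\sqrt p\,|u^Hv_+|.$$

So Lemma 4 applies with $\Lambda=C\sqrt p$ for any unit vector $v$, and with $\Lambda=Cp$ for $v=e^{j\theta}x_*$. The factors $1/N_i=1+O(\nu)$ in (18) add an error $O(\nu\Lambda)$. Using (19), we get

$$\|\tilde a-H(x)\|\le C\varepsilon p,\qquad\|(\tilde a-H(x))_\parallel\|\le C\varepsilon p^{3/2}.$$

Put $b=B\beta$. By (15) and Lemma 5,

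$$b\ge4(p(1-p))^{3/2}\ge\tfrac12p^{3/2},\qquad A\alpha\le9p^2\le18b .$$

The two errors above are therefore at most $Cb/K$ and $C\varepsilon b$. In particular $\|a\|\le Cb$, and so $\|a-\tilde a\|\le C\varepsilon b$. We conclude that

$$\|a_\perp\|\ge(1-C/K)\,b,\qquad\|a_\parallel\|\le A\alpha+C\varepsilon b .$$

Since $\varepsilon\le\sigma(a)/K$, a large $K$ gives

$$\sigma(a)\le1.01\,A\alpha/b\le1.01\min\{18,\ 0.9\,\sigma(x)\}.\qquad∎$$

*Proof of Theorem 4.1.* We follow the sequence until it becomes exact. The hypothesis says that $\gamma$ is at least a large multiple of $\varepsilon\ell$.

While $R=\|x_k\|>\nu^{-1/2}$, (8) and (E3) give

$$\|x_{k+1}-x_k/2\|\le C\nu^{1/4}R^{1/2}.$$

Each step multiplies the norm by at most $0.6$ and changes the correlation by at most $C\nu^{1/4}R^{-1/2}$. Summing a geometric series, the total change is $O(\sqrt\nu)$.

While $3/2<\|x_k\|\le\nu^{-1/2}$, (17) and Lemma 5 give $\|x_{k+1}\|\le\max\{3/2,\,0.7\|x_k\|\}$. Since $A\le B$, they also give

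$$\operatorname{cor}(x_{k+1})\ge\operatorname{cor}(H(x_{k+1}))\ge\operatorname{cor}(x_k)-C\varepsilon .$$

There are $O(\ell)$ such steps.

After $O(1+\log^+\|x_0\|)$ steps in total, the norm is thus at most $3/2$ and the correlation is at least $\gamma-C\varepsilon\ell\ge\gamma/2\ge K\varepsilon$. By Lemma 6, as long as the iterates are not exact, $\sigma$ then grows by a factor $1.1$ per step and stays below $20$. This can last only $O(\log(2/\gamma))$ steps. ∎

## Appendix D. Proof of Theorem 4.2

We keep the notation and the event of Appendix C. Put $\omega=\varepsilon^2+\log m/\sqrt m$. Then $\omega\le C\varepsilon$, and by hypothesis $\gamma$ is at least a large multiple of $\omega$.

By Lemma 6, the iterates satisfy $\|x_k\|\le3/2$, and it suffices to reach $\sigma(x_k)\ge K\varepsilon$ within $O(\log(2/\gamma))$ steps. We consider only iterates before this happens. Their components $\alpha_k,\beta_k$ satisfy $\alpha_k=O(\varepsilon)$.

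**An auxiliary sequence.** We compare $x_k$ with a sequence that does not depend on the phases of $Ux_*$. The idea is related to the random-sign sequences of [9].

Let $h_0=(x_0)_\perp$. Let $\varrho Uh_k$, with $h_k\perp x_*$, be a COPR sequence for the same $y$ on the smaller subspace $U(x_*^\perp)$. Lemmas 1 and 3 apply to it. Select this sequence and its multipliers $\lambda^k$ measurably as functions of $|Ux_*|$ and of the restriction of $U$ to $x_*^\perp$. Then

$$U^H\lambda^k=\xi_kx_*,\qquad\xi_k=\sum_i\overline{(Ux_*)_i}\,\lambda_i^k .$$

Given these data, the phases of $Ux_*$ are independent and uniform. By Hoeffding's inequality and the Gaussian tail bound, with probability at least $1-C/m$,

$$|\xi_k|\le C\sqrt{\log m}\,\|Ux_*\|_\infty\|\lambda^k\|\le C\omega\|\lambda^k\|\qquad\text{for all }k\le m .$$

As long as $\|h_k\|\le3/2$, the bounds (16) hold for both sequences, and $\|\lambda^k\|\le C\varrho$. Since $r_i$ and $N_i-1$ are $O(\nu)$, the optimality conditions give

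$$U^HUx_k=\widehat H(x_{k+1})+O(\omega),\qquad U^HUh_k=\widehat H(h_{k+1})+O(\omega). \tag{20}$$

For $h\perp x_*$, Lemma 5 gives $H(h)=B_0(\|h\|)h$, where $B_0(t)=2-2/(1+t^2)^2$. Let $A$ and $B$ be the coefficients at $x_{k+1}$. They are smooth functions of $(\alpha^2,\beta^2)$ near $\alpha=0$, so $B=B_0(\beta_{k+1})+O(\varepsilon^2)$.

Hence both $t_k=\beta_k$ and $t_k=\|h_k\|$ satisfy

$$t_k=t_{k+1}B_0(t_{k+1})+O(\varepsilon). \tag{21}$$

The function $tB_0(t)$ is increasing, below $0.21$ at $t=0.4$, and above $2.7$ at $t=1.5$. By induction, both sequences stay in $[0.4,1.5]$. Consequently $c\le A\le0.9B$.

**A difference estimate.** Let $x=x_{k+1}$, $h=h_{k+1}$ and $\Delta=\|x-h\|$. We claim that $P(\mathcal A_x\triangle\mathcal A_h)\le C\Delta$, and may assume $\Delta\le1/2$. On the symmetric difference, $X=|u^Hx_*|$ satisfies

$$\big|X-|u^Hh|\big|\le\Delta X+|u^H(x_\perp-h)|.$$

Given $u_\perp$, this confines $X$ to an interval of length $O(\Delta|u^Hh|+|u^H(x_\perp-h)|)$. The variable $X$ is independent of $u_\perp$ and has a bounded density, which proves the claim.

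Now write

$$1_{\mathcal A_x}x-1_{\mathcal A_h}h=1_{\mathcal A_x}(x-h)+\big(1_{\mathcal A_x\setminus\mathcal A_h}-1_{\mathcal A_h\setminus\mathcal A_x}\big)h .$$

Apply Lemma 4 to each term, and to the null sets on which the weights $\tau_i$ differ from the indicators. This gives

$$\|(\widehat H-H)(x)-(\widehat H-H)(h)\|\le C(\varepsilon\sqrt\Delta+\omega). \tag{22}$$

**Induction.** Let $\delta_k=\|(x_k)_\perp-h_k\|$. We show that

$$\delta_k\le\alpha_k,\qquad\sigma(x_k)\ge1.05^k\gamma. \tag{23}$$

This is true for $k=0$. Assume it for $k$. Then $\alpha_k\ge0.4\gamma\ge\omega$ and $\|x_k-h_k\|=O(\varepsilon)$. Subtracting the equations in (20), and using (E3) and (22), gives

$$x_k-h_k=H(x)-H(h)+\zeta,\qquad\|\zeta\|\le C(\sqrt{\omega\Delta}+\omega). \tag{24}$$

Put $\bar B=\frac12(B_0(\|x_\perp\|)+B_0(\|h\|))\ge c$. Since $B_0$ is increasing,

$$\operatorname{Re}\langle H(x_\perp)-H(h),\,x_\perp-h\rangle\ge\bar B\,\delta_{k+1}^2 .$$

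Also $H(x)_\perp=H(x_\perp)+O(\omega)$. The two components of (24) therefore yield

$$|A\alpha_{k+1}-\alpha_k|\le\|\zeta\|,\qquad\bar B\delta_{k+1}\le\alpha_k+\|\zeta\|+C\omega. \tag{25}$$

Hence $\Delta\le C(\alpha_k+\|\zeta\|)$. Substituting this in (24) gives $\|\zeta\|\le C\sqrt{\omega\alpha_k}$, which is an arbitrarily small fraction of $\alpha_k$ when $\gamma/\omega$ is large.

In particular $\delta_{k+1}=O(\varepsilon)$, so $\bar B=B+O(\varepsilon)$. From (21) and (25) we obtain

$$\alpha_{k+1}\ge0.99\,\frac{\alpha_k}A,\qquad\delta_{k+1}\le1.01\,\frac{\alpha_k}B,\qquad\beta_{k+1}\le1.01\,\frac{\beta_k}B .$$

Since $A\le0.9B$, this proves (23) for $k+1$.

Thus $\sigma(x_k)$ reaches $K\varepsilon$ within $O(\log(2/\gamma))\le m$ steps, and Lemma 6 gives exact recovery in $O(\log(2/\gamma))$ further steps. The total failure probability is at most $C/m+C(n/m)^n=O(1/m)$. ∎
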